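\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\W}{\mathbb W}
\newcommand{\EE}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Robust Recourse for Equivariant Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recourse is $\eps$-robust if it stays valid whenever each training sample moves by at most $\eps$ and the model is retrained. We show that this requirement collapses the search space. Take $n$ samples in a ball of radius $D$, in any dimension, a compact feasible set of diameter $\Delta$, and a lower semicontinuous cost. There is a list of $(1+8\Delta/\theta)\,n^{O(D^2/\theta^2)}$ candidates that contains an $(\eps-\theta)$-robust recourse costing no more than the cheapest $\eps$-robust one. The same list serves every $\eps\ge\theta$ and every learning algorithm that commutes with Euclidean isometries. Such algorithms include radial kernel machines, and fully connected networks of any depth trained by gradient descent on centered features from a Gaussian initialization. For type-$q$ Wasserstein shifts, the second factor becomes $\exp(O(\min\{q,\log n\}D^2/\theta^2))$. At $\theta=\eps$, a query lower bound matches this exponent over a wide range of $n$. For the Euclidean cost, the list can be built in polynomial time when $D/\theta$ and $\Delta/\theta$ are fixed. This solves the robust Bayesian recourse problem over a Euclidean ball globally, up to a loss of $\theta$ in the ambiguity radii. Under randomized Gap-ETH, the order of the exponent in the running time is optimal already for the Gaussian kernel classifier.
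\end{abstract}

\section{Introduction}

An applicant who is refused a loan by an algorithm wants to know what to change. A recourse answers with a nearby input that the model accepts \citep{wachter,ustun}. Acting on this advice takes time, during which the data drift and the model is retrained. A useful recourse should therefore be cheap, and it should also be accepted by a model that does not exist yet.

Many methods describe the future model by a perturbation of its parameters. \citet{roar} perturb a local linear surrogate, and \citet{kayastha} compute optimal robust recourses for generalized linear models. For neural networks, \citet{jiang} verify robustness by mixed-integer programming, while \citet{ellice} let only the last layer vary. \citet{jabbari} handles any finite family of models, given an oracle with controlled global optimization error. The global search is a serious obstacle. Optimal counterfactuals are hard to compute, and often to approximate, for standard nonlinear models \citep{artelt}. The efficient query algorithm of \citet{blanc} needs a monotone Boolean model.

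\citet{rbr} take a different route. Their robust Bayesian recourse perturbs the labelled samples within a type-$\infty$ Wasserstein ball, so that each sample can move on its own. They aim at a model-agnostic recourse that needs no linear surrogate. For a Gaussian kernel classifier they show how to evaluate the worst case at a given point, and they then search by gradient descent. Two questions remain. Can the search be made global? Does perturbing the data help when the retrained model is a deep network, or is unknown?

We answer both questions positively for learners that commute with Euclidean isometries, at the price of a chosen loss $\theta$ in the robustness radius. Suppose that an isometry carries $x$ to $x'$ and barely moves any sample. Such a learner cannot tell the move from $x$ to $x'$ apart from a small data shift. Hence $x'$ inherits the robustness of $x$, however far apart the two points are. Our main theorem says that there are few essentially different recourses in this sense.

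\textbf{Contributions.} Let the $n$ samples lie in a ball of radius $D$.
\begin{itemize}
\item In Sections~\ref{sec:model} and~\ref{sec:distance}, we define a distance between recourses and prove a dimension-free bound on its packing numbers in terms of the Gaussian width of the data.
\item In Section~\ref{sec:list}, we deduce that one short list of candidates serves all equivariant learners. For type-$q$ shifts its size is $\exp(O(\min\{q,\log n\}D^2/\theta^2))$, times a factor linear in the diameter of the feasible set. Neither that set nor the cost has to be convex.
\item In Section~\ref{sec:compute}, we build such a list explicitly for the Euclidean cost, allowing immutable features. Each candidate combines $O(D^2/\theta^2)$ samples with one further direction.
\item In Section~\ref{sec:lower}, we show that the exponent has the optimal order at $\theta=\eps$. The query bound is unconditional, in the range of $n$ stated there. The time bound assumes randomized Gap-ETH and holds for the kernel classifier under type-$\infty$ shifts.
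\end{itemize}

\textbf{Related techniques.} Rotation invariance has been used to prove lower bounds on sample complexity \citep{ng,lza}. Here it yields an algorithm. The closest geometric results are the covers and sketches that preserve inner products with $n$ given points \citep{zhang,alon}. Related ideas give candidate centers for clustering \citep{shenmaier} and dimension reduction for kernel mode finding \citep{lee}. For a rule that uses only the distances from $x$ to the samples, such covers already come close to our type-$\infty$ bound. A general learner can depend discontinuously on the whole configuration, so we must produce an exact isometry. Doing so at no extra cost in the exponent is our main technical step. It relies on the dual Sudakov inequality \citep{pajor}.

\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm of a vector and for the size of a finite set. An isometry of $\R^p$ is a map $g(x)=Ux+t$ with $U$ orthogonal. The letters $C$ and $c$ denote positive absolute constants whose values may change. Logarithms are natural.

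\section{Recourse under Data Shifts}\label{sec:model}

Fix a dataset $S=(\wh x_i,\wh y_i)_{i=1}^n$ with $n\ge2$, $\wh x_i\in\R^p$ and $\wh y_i\in\{0,1\}$. Label $1$ is favorable, and $\mc I_y=\{i:\wh y_i=y\}$. For another dataset $S'$ with the same class sizes and $q\in[1,\infty]$, let
\[
\W_q(S,S')=\min_\pi\Big(\frac1n\sum_{i=1}^n|\wh x_i-\wh x'_{\pi(i)}|^q\Big)^{1/q},
\]
where $\pi$ ranges over the label-preserving bijections. For $q=\infty$, the power mean is read as a maximum. Then $\W_\infty(S,S')\le\eps$ says that each class-conditional empirical distribution moves by at most $\eps$ in the type-$\infty$ Wasserstein distance. We write $gS$ for the dataset obtained by applying an isometry $g$ to all covariates. The distance $\W_q$ satisfies the triangle inequality, and $\W_q(gS,gS')=\W_q(S,S')$.

\begin{definition}[Equivariant learner]
For a possibly randomized learning algorithm, let $V(S',x)$ be the probability that the classifier trained on $S'$ accepts $x$. The learner is \emph{equivariant} if $V(gS',gx)=V(S',x)$ for all $S'$, $x$ and isometries $g$.
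\end{definition}

No continuity of $V$ is required. Examples include nearest neighbor rules, support vector machines with radial kernels, and the \emph{kernel classifier} of bandwidth $\sigma$, which accepts $x$ when
\begin{equation}\label{eq:kde}
\sum_{i\in\mc I_1}e^{-|x-\wh x_i|^2/2\sigma^2}>\sum_{i\in\mc I_0}e^{-|x-\wh x_i|^2/2\sigma^2}.
\end{equation}
A fully connected network of any depth is also equivariant if its inputs are centered at the sample mean, its first-layer weights are initialized as i.i.d.\ centered Gaussians, and it is trained by (stochastic) gradient descent \citep{ng,lza}. Decision trees and coordinatewise optimizers such as Adam are not covered.

\begin{definition}[Robust validity]
The robust validity of $x$ at radius $\eps\ge0$ is
\[
V_\eps(x)=\inf\{V(S',x):\W_q(S,S')\le\eps\}.
\]
For a fixed tolerance $\alpha\in[0,1)$, we call $x$ \emph{$\eps$-robust} if $V_\eps(x)\ge1-\alpha$.
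\end{definition}

For a deterministic learner, this means that every retrained model accepts $x$. Given a feasible set $\X$ and a cost $\varphi$, both of which may depend on the rejected input $x_0$, we seek the cheapest $\eps$-robust point of $\X$.

Our bounds involve $D^2/\eps^2$, which plays the role of the usual radius-margin ratio. For example, suppose that $q=\infty$ and that $S$ is linearly separable with margin greater than $2\eps$. Then the convex hull of the favorable samples is $\eps$-robust for the hard-margin linear classifier.

\textbf{Robust Bayesian recourse.} \citet{rbr} also let the kernel covariances vary. Let $\mc B_i(\eps)$ be the set of Gaussian densities with covariance $\succeq\sigma^2I$ that lie within type-2 Wasserstein distance $\eps$ of $\mc N(\wh x_i,\sigma^2I)$. By their Lemma~5.3, the worst-case posterior odds that they minimize are
\[
F_{\eps_0,\eps_1}(x)=\frac{\sum_{i\in\mc I_0}\max_{f\in\mc B_i(\eps_0)}f(x)}{\sum_{i\in\mc I_1}\min_{f\in\mc B_i(\eps_1)}f(x)}.
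\]
Their Theorems~5.1 and~5.2 reduce one evaluation of this objective to $n$ two-dimensional problems.

\section{The Congruence Distance}\label{sec:distance}

\begin{definition}[Congruence distance]
For $x,x'\in\R^p$, let
\[
d(x,x')=\min\{\W_q(S,gS): g\text{ is an isometry with }gx=x'\}.
\]
A set is \emph{$\theta$-separated} if $d(x,x')>\theta$ for any two of its points. We write $P(\X,\theta)$ for the largest size of a $\theta$-separated subset of $\X$.
\end{definition}

The minimum is attained because the isometries with $gx=x'$ form a compact set. Robustness passes between points that are close in this distance.

\begin{lemma}[Transfer]\label{lem:transfer}
The function $d$ is a pseudometric, and $d(x,x')\le|x-x'|$. Suppose that $d(x,x')\le\theta$.
\begin{enumerate}
\item[(a)] For every equivariant learner and every $\eps\ge\theta$, we have $V_{\eps-\theta}(x')\ge V_\eps(x)$.
\item[(b)] If $q=\infty$ and $\eps_0,\eps_1\ge\theta$, then $F_{\eps_0-\theta,\eps_1-\theta}(x')\le F_{\eps_0,\eps_1}(x)$ for every bandwidth.
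\end{enumerate}
\end{lemma}

Fix any center $o\in\R^p$. Define the data seminorm and the associated Gaussian width by
\[
\|v\|=\Big(\frac1n\sum_{i=1}^n|\ip{v}{\wh x_i-o}|^q\Big)^{1/q},\qquad w=\EE\|Z\|,\quad Z\sim\mc N(0,I_p).
\]
If all samples lie within distance $D$ of $o$, the standard bounds on Gaussian moments and maxima give
\begin{equation}\label{eq:width}
w^2\le D^2\min\{q,\,2\log(2n)\}.
\end{equation}
For $q\le2$ and $o$ the sample mean, $w^2$ is at most the trace of the sample covariance.

\begin{theorem}[Dimension-free packing]\label{thm:pack}
For every dataset, every $q\in[1,\infty]$, every $\theta>0$ and every set $\X\subset\R^p$ of Euclidean diameter $\Delta$,
\[
P(\X,\theta)\le(1+4\Delta/\theta)\exp(Cw^2/\theta^2).
\]
\end{theorem}

The proof uses two ways of moving a point on a sphere.

\begin{lemma}[Reflection and rotation]\label{lem:moves}
Let $x\ne x'$ satisfy $|x-o|=|x'-o|$. Put $e=x'-x$ and $a=(x+x')/2-o$. Then
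\begin{align}
d(x,x')&\le\frac{2\|e\|}{|e|},\label{eq:reflect}\\
d(x,x')&\le\frac{|e|\,\|v\|+|v|\,\|e\|}{\ip va}\qquad\text{for every $v$ with }\ip va>0.\label{eq:rotate}
\end{align}
\end{lemma}

\textbf{Sketch of proof of Theorem~\ref{thm:pack}.} Start from a separated subset of a sphere, and repeatedly pass to a large part with half the diameter in $\|\cdot\|$. If $r$ is the ratio of that diameter to the Euclidean diameter, one step loses a factor $\exp(O(w^2/r^2))$. Reflections force $r>\theta/2$. This alone leaves a loss at every scale. Rotations remove it, because a chord from an early step can serve as $v$ in~\eqref{eq:rotate} at all later steps. As a result, a ratio of order $2^j\theta$ occurs only $O(j+1)$ times, and the logarithmic losses have a convergent sum. Appendix~\ref{app:pack} gives the details.

\section{Universal Shortlists}\label{sec:list}

\begin{theorem}[Universal shortlist]\label{thm:list}
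Let $\X\subset\R^p$ be compact with diameter $\Delta$, let $\varphi:\X\to\R$ be lower semicontinuous, and let $\theta>0$. There is a list $\mc L\subseteq\X$, depending only on $(S,q,\X,\varphi,\theta)$, of size
\[
|\mc L|\le(1+8\Delta/\theta)\exp(Cw^2/\theta^2),
\]
with the following property:
\begin{equation}\label{eq:list}
\text{every $x\in\X$ has an $x'\in\mc L$ with }\varphi(x')\le\varphi(x)\text{ and }d(x,x')\le\theta.
\end{equation}
Consequently, for every equivariant learner and every $\eps\ge\theta$, if $\X$ contains an $\eps$-robust point, then $\mc L$ contains an $(\eps-\theta)$-robust point that costs no more than any $\eps$-robust point of $\X$.
\end{theorem}

By~\eqref{eq:width}, the exponential factor is $n^{O(D^2/\theta^2)}$ for type-$\infty$ shifts. For any fixed finite $q$, it is bounded independently of both $n$ and $p$. In comparison, a Euclidean $\theta$-net of a ball of diameter $\Delta$ has at least $(\Delta/2\theta)^p$ points.

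The theorem settles where to search, but it does not certify a given candidate. The final choice can be made with whichever validity test is available.

\begin{corollary}[Selection]\label{cor:select}
Let the finite list $\mc L$ satisfy~\eqref{eq:list}. In (a) and (b), let the learner be equivariant and let $x^\circ\in\X$ be $\eps$-robust, with $\eps\ge\theta$.
\begin{enumerate}
\item[(a)] If the learner is deterministic, then $|\mc L|$ nonadaptive label queries to the present classifier find an accepted point of cost at most $\varphi(x^\circ)$.
\item[(b)] Let future classifiers be trained on datasets drawn from any distribution on $\{S':\W_q(S,S')\le\eps-\theta\}$. For $\beta,\gamma\in(0,1)$, draw $\lceil\log(2|\mc L|/\beta)/(2\gamma^2)\rceil$ of them independently. Return the cheapest point of $\mc L$ accepted by at least a fraction $1-\alpha-\gamma$ of them. With probability at least $1-\beta$, this point exists, costs at most $\varphi(x^\circ)$, and is accepted by a fresh future classifier with probability at least $1-\alpha-2\gamma$.
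\item[(c)] If $q=\infty$ and $\eps_0,\eps_1\ge\theta$, then for every bandwidth
\[
\min_{x\in\mc L}F_{\eps_0-\theta,\eps_1-\theta}(x)\le\inf_{x\in\X}F_{\eps_0,\eps_1}(x).
\]
\end{enumerate}
\end{corollary}

Part (b) controls future validity with a number of retrainings that is only logarithmic in $|\mc L|$, whatever the size of the model. Part (c) is a global guarantee for the nonconvex min-max problem of \citet{rbr}.

\section{Computation}\label{sec:compute}

For a general feasible set and cost, we do not claim that the list can be built efficiently. We now build it for the Euclidean cost. Let $E\subseteq\R^p$ be the subspace of mutable directions, and set
\begin{equation}\label{eq:euclid}
\X=\{x\in x_0+E:|x-x_0|\le\delta\},\qquad\varphi(x)=|x-x_0|.
\end{equation}
In this section we take $o=x_0$ and $q=\infty$. The conclusions then hold for every $q$, since $\W_q\le\W_\infty$. Let $u_i$ be the orthogonal projection of $\wh x_i-x_0$ onto $E$, and suppose that $|u_i|\le D$. For $v\in E$ we have $\|v\|=\max_i|\ip v{u_i}|$.

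For $I\subseteq\{1,\dots,n\}$, let $N_I$ be the orthogonal complement in $E$ of $\{u_i:i\in I\}$. Given $\eta>0$, fix a unit vector $\nu_I\in N_I$ such that
\begin{equation}\label{eq:nu}
\|\nu_I\|\le\max\Big\{\eta,\ 2\min_{v\in N_I,\,|v|=1}\|v\|\Big\},
\end{equation}
and put $\nu_I=0$ if $N_I=\{0\}$. Let $H_I$ be the span of $\nu_I$ and $\{u_i:i\in I\}$.

\begin{proposition}[Sparse representation]\label{prop:sparse}
For every $x\in x_0+E$, there are a set $I$ with $|I|\le8D^2/\eta^2$ and a point $x'\in x_0+H_I$ such that $|x'-x_0|=|x-x_0|$ and $d(x,x')\le6\eta$.
\end{proposition}

The set $I$ comes from orthogonal matching pursuit \citep{pati}. The residual of the pursuit need not become small, and $x'$ may be far from $x$. We show instead that an isometry turns the residual into the direction $\nu_I$ while hardly moving the data. Enumerating the sets $I$ gives the algorithm.

\begin{theorem}[Explicit shortlist]\label{thm:algo}
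In the setting~\eqref{eq:euclid}, let $0<\theta\le D$. A list $\mc L\subseteq\X$ with property~\eqref{eq:list} and size at most
\[
N=(1+\delta/\theta)\,(2nD/\theta)^{O(D^2/\theta^2)}
\]
can be computed deterministically with $N$ linear programs of size $\mathrm{poly}(n,p)$ and $N\,\mathrm{poly}(n,p)$ further real arithmetic operations.
\end{theorem}

For $n\ge D/\theta$, we have $N=(1+\delta/\theta)\,n^{O(D^2/\theta^2)}$. The construction never consults the learner.

\section{Lower Bounds}\label{sec:lower}

We prove the lower bounds for a weak task, with $\theta=\eps$ and no requirement on the cost. An algorithm knows $S$, $\X$ and $\eps$. It is promised that an unknown deterministic equivariant learner has an $\eps$-robust point in $\X$. With probability at least $2/3$, it must output an $x\in\X$ with $V(S,x)=1$. One query reveals $V(S',x)$ for any $S'$ and $x$, so the algorithm may even retrain the model. Let $Q(S,\X,\eps)$ be the least worst-case number of queries of such a randomized algorithm.

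The congruence distance determines this number on every instance, up to a factor of two in the radius.

\begin{proposition}[Query complexity]\label{prop:query}
For every dataset and every compact $\X$,
\[
\tfrac23P(\X,2\eps)-1\le Q(S,\X,\eps)\le P(\X,\eps).
\]
The lower bound uses only learners that ignore the order of the samples.
\end{proposition}

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
There are absolute constants $c,K_0>0$ with the following property. Let $q\in[1,\infty]$, $K\ge K_0$ and $n\ge K^2$. If $q$ is finite, assume also that $\log n\le cKq$. Then, in a suitable dimension, there is a dataset of $n$ samples in a ball $\X$ of radius $D$ such that, for $\eps=D/\sqrt K$,
\[
Q(S,\X,\eps)\ge\exp\big(c\min\{q,\log n\}\,D^2/\eps^2\big).
\]
\end{theorem}

Together with Theorem~\ref{thm:pack}, this shows that in the stated range the worst case of $\log Q$, over data and feasible sets in a ball of radius $D$, is $\Theta(\min\{q,\log n\}D^2/\eps^2)$.

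\begin{remark}[Both assumptions are needed]
Let $\X$ be a ball of radius $\delta$, and choose $z$ among at least $(\delta/2\eps)^p$ points of $\X$ at mutual Euclidean distances above $2\eps$. Without equivariance, a learner can ignore the data and accept only the $\eps$-ball around $z$. Finding this ball takes order $(\delta/2\eps)^p$ queries.

The same holds for equivariant learners if the samples may only move by a common translation, which amounts to robustness against perturbations of the input. Let $p\ge2$, and let $S$ consist of $p+1$ affinely independent points with distinct pairwise distances. Accept $(S',x)$ if some isometry $g$ satisfies $S'=gS$, up to order, and $|x-gz|\le\eps$. Then $z$ survives all translations of length at most $\eps$. Since $g$ is unique, each query tests at most one $z$. It is therefore essential that the samples move independently, as they do in the ambiguity set of \citet{rbr}.
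\end{remark}

The learners behind Theorem~\ref{thm:lower} are artificial. The same exponent is needed in the running time for a natural and fully known learner. We use the randomized Gap Exponential Time Hypothesis \citep{dinur,manurangsi} in its standard bounded-occurrence form. It asserts that there are constants $c_0,\gamma_0,B>0$ for which no bounded-error algorithm solves the following problem in time $O(2^{c_0M})$. The input is a 3-CNF formula with $M$ clauses and at most $B$ occurrences of each variable. The task is to decide whether it is satisfiable or every assignment violates at least $\gamma_0M$ clauses.

\begin{theorem}[Hardness for the kernel classifier]\label{thm:hard}
Assume randomized Gap-ETH, and let $q=\infty$. There is $c'>0$ such that, for every sufficiently large constant $K$, no bounded-error algorithm solves the following problem in time $n^{c'K}\mathrm{poly}(p)$. The input is a kernel classifier~\eqref{eq:kde} whose samples lie within distance $D$ of $x_0$. The feasible set is~\eqref{eq:euclid}, with $\delta=D$ and one immutable feature. The task is to decide whether $\X$ contains a $(D/\sqrt K)$-robust point or contains no accepted point at all.
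\end{theorem}

Theorem~\ref{thm:algo} solves this problem with $n^{O(K)}$ linear programs and label queries. The hardness concerns shifts of the samples at a fixed bandwidth. We do not claim it for the larger ambiguity set in which the covariances also vary. \citet{dkm} prove an analogous tight margin exponent for learning halfspaces.

\textbf{Conclusions.} For equivariant learners, robustness to Wasserstein data shifts reduces the global search for a recourse to a list whose size is governed by the Gaussian width of the data. The dimension and the complexity of the model play no role. The price is a loss $\theta$ in the radius and an exponential dependence on $w^2/\theta^2$, which cannot be avoided in general. Our constants are large, and we make no claim about practical running times. Efficient constructions for general convex costs, and analogues for tree ensembles, remain open.

\begin{thebibliography}{99}\small
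\bibitem[Alon and Klartag(2017)]{alon} N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. \emph{FOCS}, 2017.
\bibitem[Artelt et al.(2026)]{artelt} A. Artelt, M. Olsen and K. Tierney. On the hardness of computing counterfactual and semifactual explanations in XAI. arXiv:2601.09455, 2026.
\bibitem[Blanc et al.(2022)]{blanc} G. Blanc, C. Koch, J. Lange and L.-Y. Tan. A query-optimal algorithm for finding counterfactuals. \emph{ICML}, 2022.
\bibitem[Diakonikolas et al.(2020)]{dkm} I. Diakonikolas, D. Kane and P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. \emph{NeurIPS}, 2020.
\bibitem[Dinur(2016)]{dinur} I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
\bibitem[Jabbari(2026)]{jabbari} S. Jabbari. Optimizing recourse under predictive multiplicity. arXiv:2611.05774, 2026.
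\bibitem[Jiang et al.(2023)]{jiang} J. Jiang, F. Leofante, A. Rago and F. Toni. Formalising the robustness of counterfactual explanations for neural networks. \emph{AAAI}, 2023.
\bibitem[Kayastha et al.(2024)]{kayastha} K. Kayastha, V. Gkatzelis and S. Jabbari. Learning-augmented robust algorithmic recourse. arXiv:2410.01580, 2024.
\bibitem[Ledoux and Talagrand(1991)]{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Lee et al.(2019)]{lee} J. C. H. Lee, J. Li, C. Musco, J. M. Phillips and W. M. Tai. Finding the mode of a kernel density estimate. arXiv:1912.07673, 2019.
\bibitem[Li et al.(2021)]{lza} Z. Li, Y. Zhang and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? \emph{ICLR}, 2021.
\bibitem[Manurangsi and Raghavendra(2017)]{manurangsi} P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. \emph{ICALP}, 2017.
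\bibitem[Ng(2004)]{ng} A. Y. Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. \emph{ICML}, 2004.
\bibitem[Nguyen et al.(2022)]{rbr} T.-D. H. Nguyen, N. Bui, D. Nguyen, M.-C. Yue and V. A. Nguyen. Robust Bayesian recourse. \emph{UAI}, 2022. arXiv:2206.10833.
\bibitem[Pajor and Tomczak-Jaegermann(1986)]{pajor} A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proc.\ AMS}, 97, 1986.
\bibitem[Pati et al.(1993)]{pati} Y. C. Pati, R. Rezaiifar and P. S. Krishnaprasad. Orthogonal matching pursuit: Recursive function approximation with applications to wavelet decomposition. \emph{Asilomar Conference}, 1993.
\bibitem[Shenmaier(2019)]{shenmaier} V. Shenmaier. A structural theorem for center-based clustering in high-dimensional Euclidean space. \emph{LOD}, 2019.
\bibitem[Turbal et al.(2026)]{ellice} B. Turbal, I. Voitsitska and L. Semenova. ElliCE: Efficient and provably robust algorithmic recourse via the Rashomon sets. arXiv:2602.07674, 2026.
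\bibitem[Upadhyay et al.(2021)]{roar} S. Upadhyay, S. Joshi and H. Lakkaraju. Towards robust and reliable algorithmic recourse. \emph{NeurIPS}, 2021.
\bibitem[Ustun et al.(2019)]{ustun} B. Ustun, A. Spangher and Y. Liu. Actionable recourse in linear classification. \emph{FAT*}, 2019.
\bibitem[Wachter et al.(2018)]{wachter} S. Wachter, B. Mittelstadt and C. Russell. Counterfactual explanations without opening the black box. \emph{Harvard Journal of Law \& Technology}, 31, 2018.
\bibitem[Zhang(2002)]{zhang} T. Zhang. Covering number bounds of certain regularized linear function classes. \emph{JMLR}, 2, 2002.
\end{thebibliography}

\appendix

\section{Proofs of Sections~\ref{sec:distance} and~\ref{sec:list}}\label{app:pack}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
The invariance of $\W_q$ gives $\W_q(S,g^{-1}S)=\W_q(S,gS)$ and
\[
\W_q(S,hgS)\le\W_q(S,hS)+\W_q(hS,hgS)=\W_q(S,hS)+\W_q(S,gS).
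\]
Hence $d$ is symmetric and satisfies the triangle inequality. Translations give $d(x,x')\le|x-x'|$.

Now choose $g$ with $gx=x'$ and $\W_q(S,gS)\le\theta$. If $\W_q(S,S')\le\eps-\theta$, then $\W_q(S,g^{-1}S')=\W_q(gS,S')\le\eps$. Thus $V(S',x')=V(g^{-1}S',x)\ge V_\eps(x)$, which proves (a).

For (b), take a label-preserving $\pi$ with $|g\wh x_i-\wh x_{\pi(i)}|\le\theta$ for all $i$. Let $i\in\mc I_y$ and $f\in\mc B_{\pi(i)}(\eps_y-\theta)$. Then $f\circ g$ is a Gaussian density with covariance $\succeq\sigma^2I$, at distance at most $\eps_y-\theta$ from $\mc N(g^{-1}\wh x_{\pi(i)},\sigma^2I)$. By the triangle inequality, $f\circ g\in\mc B_i(\eps_y)$. Moreover $(f\circ g)(x)=f(x')$. So the numerator of $F_{\eps_0-\theta,\eps_1-\theta}(x')$ is at most that of $F_{\eps_0,\eps_1}(x)$, and its denominator is at least as large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moves}]
Take $o=0$, and note that $\ip ea=0$. The reflection in the hyperplane $e^\perp$ sends $x$ to $x'$ and moves $\wh x_i$ by $2|\ip e{\wh x_i}|/|e|$. This gives~\eqref{eq:reflect}.

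For~\eqref{eq:rotate}, consider the following skew-symmetric matrix and its Cayley transform:
\[
A=\frac{ev^\top-ve^\top}{\ip va},\qquad U=(I-A/2)^{-1}(I+A/2).
\]
The matrix $U$ is orthogonal. We have $Aa=e$, which can be rewritten as $(I+A/2)x=(I-A/2)x'$. Hence $Ux=x'$. Furthermore $U-I=(I-A/2)^{-1}A$, and $(I-A/2)^{-1}$ has operator norm at most one. Therefore
\[
|U\wh x_i-\wh x_i|\le|A\wh x_i|\le\frac{|e|\,|\ip v{\wh x_i}|+|v|\,|\ip e{\wh x_i}|}{\ip va}.
\]
Minkowski's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pack}]
Take $o=0$. We first show that a finite $\theta$-separated subset $T_0$ of any sphere centered at $0$ satisfies
\begin{equation}\label{eq:sphere}
\log|T_0|\le4420\,w^2/\theta^2.
\end{equation}

\emph{Step 1: a chain of subsets.} Suppose that $T_t$ has been defined and has at least two points. Let $\rho_t$ be its Euclidean diameter, let $s_t$ be its diameter in $\|\cdot\|$, and put $r_t=s_t/\rho_t$. Applying~\eqref{eq:reflect} to a pair at Euclidean distance $\rho_t$ gives $r_t>\theta/2$. Lemma~\ref{lem:sudakov}(a) gives $r_t\le\sqrt{\pi/2}\,w$.

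Choose a maximal subset of $T_t$ whose points are more than $s_t/4$ apart in $\|\cdot\|$. By Lemma~\ref{lem:sudakov}(b), its size is at most
\[
2\exp(128w^2/r_t^2)\le\exp(130w^2/r_t^2).
\]
The closed $\|\cdot\|$-balls of radius $s_t/4$ around its points cover $T_t$. Let $T_{t+1}$ be the largest of their intersections with $T_t$. Its diameter in $\|\cdot\|$ is at most $s_t/2$, so it is a proper subset of $T_t$. The chain therefore ends in a singleton $T_\tau$, and
\begin{equation}\label{eq:chain}
\log|T_0|\le130\,w^2\sum_{t<\tau}r_t^{-2}.
\end{equation}

\emph{Step 2: each ratio is rare.} For $j\ge0$, let $J_j=\{t<\tau:2^{j-1}\theta<r_t\le2^j\theta\}$. These classes cover all the steps. Suppose that $l,m\in J_j$ and $m\ge l+2$. Then
\[
\frac{\rho_m}{\rho_l}=\frac{s_m}{s_l}\cdot\frac{r_l}{r_m}\le2^{1-(m-l)}\le\frac12.
\]
Pick distinct $x,x'\in T_m$, and put $e=x'-x$ and $a=(x+x')/2$. Since $T_l$ has diameter $\rho_l$, some $y\in T_l$ has $|a-y|\ge\rho_l/2$. Put $v=a-y$. Because $x,x'\in T_l$, we have $|v|\le\rho_l$ and $\|v\|\le s_l$. The points $x,x',y$ have the same norm, so $|a|^2=|y|^2-|e|^2/4$ and
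\[
\ip va=\frac{|v|^2+|a|^2-|y|^2}2=\frac{|v|^2}2-\frac{|e|^2}8\ge\frac{3\rho_l^2}{32}.
\]
Now~\eqref{eq:rotate} yields
\[
\theta<d(x,x')\le\frac{32}3\cdot\frac{\rho_ms_l+\rho_ls_m}{\rho_l^2}
=\frac{32}3\cdot\frac{\rho_m}{\rho_l}(r_l+r_m)\le44\cdot2^{j-(m-l)}\theta.
\]
Thus $m-l\le j+5$, and $|J_j|\le j+6$. It follows that
\[
\sum_{t<\tau}r_t^{-2}\le\frac4{\theta^2}\sum_{j\ge0}(j+6)4^{-j}\le\frac{34}{\theta^2}.
\]
Together with~\eqref{eq:chain}, this proves~\eqref{eq:sphere}.

\emph{Step 3: general sets.} The norms of the points of $\X$ lie in an interval of length $\Delta$. Cover it by at most $1+4\Delta/\theta$ intervals of length $\theta/4$. Given a $\theta$-separated subset of $\X$, consider the points whose norms lie in one such interval, and move them radially to its outer sphere. The origin may be moved in any direction. Each point moves by at most $\theta/4$, so the images are $(\theta/2)$-separated by Lemma~\ref{lem:transfer}. Applying~\eqref{eq:sphere} with $\theta/2$ on each sphere finishes the proof.
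\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Take a maximal $(\theta/2)$-separated subset $T$ of $\X$. The cells $\{x\in\X:d(x,z)\le\theta/2\}$, $z\in T$, cover $\X$ and have $d$-diameter at most $\theta$. They are compact because $d$ is continuous. Let $\mc L$ consist of one minimizer of $\varphi$ from each cell. Then~\eqref{eq:list} holds, and Theorem~\ref{thm:pack} bounds $|\mc L|$. By Lemma~\ref{lem:transfer}(a), the cheapest $(\eps-\theta)$-robust point of $\mc L$ has the last property claimed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
Let $x'\in\mc L$ correspond to $x^\circ$ in~\eqref{eq:list}. By Lemma~\ref{lem:transfer}(a), it is $(\eps-\theta)$-robust. In (a), the present classifier therefore accepts it. In (b), a future classifier accepts it with probability at least $1-\alpha$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ all empirical acceptance rates on $\mc L$ are within $\gamma$ of their means. On this event $x'$ passes the test, and every point that passes has acceptance probability at least $1-\alpha-2\gamma$. Part (c) follows from~\eqref{eq:list} and Lemma~\ref{lem:transfer}(b).
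\end{proof}

\section{Proofs of Section~\ref{sec:compute}}

We take $x_0=0$ throughout.

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Start with $I_0=\emptyset$. Given $I_t$, let $z_t$ be the orthogonal projection of $x$ onto $N_{I_t}$. If $z_t=0$, stop with $x'=x$. Otherwise put $\rho_t=|z_t|$ and $r_t=\|z_t\|/\rho_t$, so that $r_t\le D$. Define
\[
x'_t=x-z_t\pm\rho_t\nu_{I_t},
\]
with the sign chosen so that $\ip{z_t}{\pm\nu_{I_t}}\le0$. Then $x'_t\in H_{I_t}$ and $|x'_t|=|x|$. By~\eqref{eq:nu}, the vector $e_t=x'_t-x$ satisfies
\begin{equation}\label{eq:et}
\rho_t\le|e_t|\le2\rho_t,\qquad\|e_t\|\le3\rho_t\max\{\eta,r_t\}.
\end{equation}
If $d(x,x'_t)\le6\eta$, stop with $x'=x'_t$. Otherwise call step $t$ \emph{failed}, and form $I_{t+1}$ by adding an index $i$ with $|\ip{z_t}{u_i}|=\|z_t\|$. By~\eqref{eq:reflect} and~\eqref{eq:et}, a failed step has $r_t>\eta$. The new residual is no longer than the component of $z_t$ orthogonal to $u_i$, so
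\begin{equation}\label{eq:omp}
\rho_{t+1}^2\le\rho_t^2(1-r_t^2/D^2).
\end{equation}

It remains to count the failed steps. For $j\ge1$, let $J_j$ be the set of those with $2^{j-1}\eta<r_t\le2^j\eta$. Suppose that $J_j$ is nonempty, with first element $l$ and last element $m$. We claim that $\rho_m/\rho_l>2^{-j-1}$. This is clear if $\rho_m>\rho_l/2$. Otherwise,
\[
\ip{z_l}{x+e_m/2}\ge\rho_l^2-\rho_l\rho_m\ge\rho_l^2/2.
\]
Then~\eqref{eq:rotate} with $v=z_l$, together with~\eqref{eq:et}, gives
\[
6\eta<d(x,x'_m)\le\frac{2\rho_m\rho_lr_l+3\rho_l\rho_mr_m}{\rho_l^2/2}\le10\cdot2^j\eta\,\frac{\rho_m}{\rho_l},
\]
which proves the claim.

By~\eqref{eq:omp}, we have $\rho_m^2/\rho_l^2\le\exp(-(|J_j|-1)4^{j-1}\eta^2/D^2)$. Also $4^{1-j}D^2/\eta^2\ge1$, because $2^{j-1}\eta<r_l\le D$. Combining these facts with the claim,
\[
|J_j|\le1+2(j+1)4^{1-j}D^2/\eta^2\le(2j+3)4^{1-j}D^2/\eta^2.
\]
Since $\sum_{j\ge1}(2j+3)4^{1-j}<8$, at most $8D^2/\eta^2$ steps fail.
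\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Put $\eta=\theta/12$ and $k=\lfloor8D^2/\eta^2\rfloor$. Enumerate the at most $(n+1)^k$ sets $I$ with $|I|\le k$.

We first compute $\nu_I$ when $N_I\ne\{0\}$. Choose any subspace $N'\subseteq N_I$ of dimension
\[
m=\min\{\dim N_I,\ \lceil32D^2\log(2n)/\eta^2\rceil\},
\]
and let $\lambda$ be the minimum of $\|\cdot\|$ on its unit sphere. A standard Gaussian vector $Z'$ in $N'$ satisfies $\EE\|Z'\|\le D\sqrt{2\log(2n)}$ and $\EE|Z'|\ge\sqrt m/2$. Hence either $N'=N_I$ or $\lambda\le\eta/2$. For each $\xi$ in a $\frac12$-net of the unit sphere of $N'$, solve the linear program
\[
\min\{\|v\|:v\in N',\ \ip\xi v=1\}.
\]
Every feasible $v$ has $|v|\ge1$, and the program for the $\xi$ nearest to a minimizer has value at most $2\lambda$. Normalizing the best solution therefore gives~\eqref{eq:nu}. This takes $2^{O(m)}=(2n)^{O(D^2/\theta^2)}$ linear programs.

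Next take a $(\theta/4D)$-net of the unit sphere of $H_I$, with at most $(CD/\theta)^{k+1}$ points. Both nets can be obtained by normalizing the points of a cubic grid. Let $\mc L$ consist of $0$ and all points $t\xi$, where $\xi$ lies in the net of some $H_I$ and $t\le\delta$ is a positive multiple of $\theta/4$. The bounds on size and work follow.

Let $x\in\X$ be nonzero. Proposition~\ref{prop:sparse} gives $x'\in H_I$ with $|x'|=|x|$ and $d(x,x')\le\theta/2$. Let $\xi$ be the net point nearest to $x'/|x|$. A planar rotation $U$ within $E$, or the identity, takes $x'/|x|$ to $\xi$, and $U-I$ has operator norm at most $\theta/4D$. It moves $\wh x_i$ by $|(U-I)u_i|\le\theta/4$, so $d(x',|x|\xi)\le\theta/4$. Rounding $|x|$ down to a multiple of $\theta/4$ adds at most $\theta/4$ to the distance and does not increase the cost. This proves~\eqref{eq:list}.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

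\begin{proof}[Proof of Proposition~\ref{prop:query}]
For the upper bound, query the present classifier on a maximal $\eps$-separated subset of $\X$. One of its points is within distance $\eps$ of the promised robust point, and is accepted by Lemma~\ref{lem:transfer}(a).

For the lower bound, let $T\subseteq\X$ be $2\eps$-separated. For $z\in T$, define $V^z(S',x)=1$ if some isometry $g$ satisfies $gx=z$ and $\W_q(S,gS')\le\eps$, and $V^z(S',x)=0$ otherwise. This learner is equivariant and ignores the order of the samples, and $z$ is $\eps$-robust for it.

Suppose that $V^z$ and $V^{z'}$ both accept $(S',x)$, through $g$ and $g'$. Then $g'g^{-1}z=z'$ and
\[
\W_q(S,g'g^{-1}S)\le\W_q(S,g'S')+\W_q(gS',S)\le2\eps,
\]
so $z=z'$. Now fix the random seed of an algorithm with $Q$ queries, and answer $0$ to all of them. Its queries and its output are accepted by at most $Q+1$ of the learners. On each other learner it makes this same run and fails. Its success probability for a uniform $z\in T$ is thus at most $(Q+1)/|T|$.
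\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
b=\lfloor\min\{q,(\log n)/10\}\rfloor,\qquad k=\lfloor K/600^2\rfloor,\qquad p=kb.
\]
If $K_0$ is large and $c$ is small, then $b\ge1$, $k\ge200$ and $n\le e^{p/10}$. Moreover $n11^{-b}\ge n^{3/4}\ge600p$, because $p\le\sqrt n\log n$.

Draw the $\wh x_i$ independently and uniformly from $\{\pm1\}^p$, and label them arbitrarily. Let $\X$ be the centered ball of radius $D=\sqrt p$, so that $\eps\le\sqrt b/600$. By the Gilbert--Varshamov bound, there is $T\subseteq\{\pm1\}^p$ with $|T|\ge e^{p/8}$ whose points differ pairwise in at least $p/4$ coordinates. We show that $T$ is $2\eps$-separated with positive probability. Proposition~\ref{prop:query} then gives the theorem.

\emph{The data have no approximate symmetries.} An isometry that takes one vertex of the cube to another has the form $g(x)=Ux+t$ with $|t|\le2\sqrt p$. By the volume bound for nets, there are at most $41^{p^2}81^p\le e^{9p^2}$ maps $g'$ such that each such $g$ is within $\sqrt p/10$ of some $g'$, uniformly on $\X$.

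Fix $g'$, and call a pair $(i,j)$ with $i\ne j$ close if $|g'\wh x_i-\wh x_j|\le\sqrt p/5$. Vertices in a ball of that radius differ in at most $p/25$ coordinates. By Hoeffding's inequality, a given pair is therefore close with probability at most $e^{-0.4p}$. Disjoint pairs are independent, so $50p$ disjoint close pairs exist with probability at most $(n^2e^{-0.4p})^{50p}\le e^{-10p^2}$. For a permutation $\pi$, each pair $(i,\pi(i))$ meets at most two other such pairs. Hence, with probability at least $1-e^{-p^2}$, every $g$ as above and every $\pi$ satisfy
\begin{equation}\label{eq:rigid}
\big|\{i:\pi(i)\ne i,\ |g\wh x_i-\wh x_{\pi(i)}|\le\sqrt p/10\}\big|\le150p.
\end{equation}

\emph{The data distinguish the points of $T$.} Fix distinct $z,z'\in T$. Split the coordinates where they differ into $b$ groups, each of size at least $k/8$. By the Paley--Zygmund inequality, a sum of $m$ random signs is at least $\sqrt m/2$ with probability at least $3/32>1/11$. Hence each $i$ satisfies
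\begin{equation}\label{eq:spread}
\ip{z-z'}{\wh x_i}\ge b\sqrt{k/8}=\sqrt{pb/8}
\end{equation}
with probability at least $11^{-b}$. By the Chernoff bound, except with probability $4^pe^{-75p}$, every pair $z\neq z'$ has at least $n11^{-b}/2$ such indices.

\emph{Separation.} Fix data with both properties. Let $gz=z'$, and let $\pi$ be any permutation. At least $n11^{-b}/4$ indices satisfy~\eqref{eq:spread} and lie outside the set in~\eqref{eq:rigid}. Consider one of them. If $\pi(i)\ne i$, then $|g\wh x_i-\wh x_{\pi(i)}|>\sqrt p/10\ge\sqrt b/6$. If $\pi(i)=i$, then $|z'-g\wh x_i|=|z-\wh x_i|$ gives
\[
|g\wh x_i-\wh x_i|\ge|z'-\wh x_i|-|z-\wh x_i|=\frac{2\ip{z-z'}{\wh x_i}}{|z'-\wh x_i|+|z-\wh x_i|}\ge\frac{\sqrt b}6.
\]
Since $b\le q$, we conclude that $d(z,z')\ge\frac{\sqrt b}6(11^{-b}/4)^{1/q}\ge\sqrt b/264>2\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $k$ be a large constant, take a formula with $M$ clauses, and put $s=\lceil M/k\rceil$. We assume that $M$ is large. All other constants in this proof depend only on $c_0$, $\gamma_0$ and $B$.

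\emph{From clauses to affine forms.} Encode true as $+1$ and false as $-1$, so that each literal is a coordinate or its negative. For each clause with literals $\ell_1,\ell_2,\ell_3$, introduce a new coordinate $z$ and the six affine forms
\[
\ell_1,\quad\ell_2,\quad\ell_3,\quad z,\quad\ell_1+\ell_2+z,\quad\ell_3-z-1.
\]
There are $p'\le4M$ coordinates in total. For Boolean literals, some $z\in\{\pm1\}$ gives all six forms absolute value one if and only if the clause is satisfied. A satisfiable formula thus has $x^\circ\in\{\pm1\}^{p'}$ with $|h(x^\circ)|=1$ for all $6M$ forms $h$.

Call $h$ \emph{bad} at $x\in\R^{p'}$ if $\big||h(x)|-1\big|\ge1/4$. Round $x$ to its signs, and consider a violated clause. One of its last two forms has absolute value $3$ at the rounded point. If none of the first four is bad, that form has absolute value at least $9/4$ at $x$, and is bad. So in the unsatisfiable case, at least a fraction $\gamma_0/6$ of the forms are bad at every $x$.

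\emph{Amplification.} We use the standard device of products over random subsets. Let $a(u)=\cosh(u)/\cosh(1)$ and $b(u)=(1+a(u)^2)/2$. Then $0<a\le b$, and both equal one at $u=\pm1$. There is $c_1>0$ such that $(a/b)^2\le1-c_1$ whenever $\big||u|-1\big|\ge1/4$.

Draw $2^s$ independent uniform $s$-element sets $G$ of forms, and write $\operatorname{avg}_G$ for the average over them. For a fixed set $\mc H$ containing at least a fraction $\gamma_0/6$ of the forms, Maclaurin's inequality gives $\EE(1-c_1)^{|G\cap\mc H|}\le(1-c_1\gamma_0/6)^s$. Apply Hoeffding's inequality and a union bound over the at most $2^{6M}$ sets $\mc H$. With probability $1-o(1)$, all of them satisfy
\[
\operatorname{avg}_G(1-c_1)^{|G\cap\mc H|}\le(1-c_1\gamma_0/6)^s+2^{-s/3}\le e^{-4c_2s}
\]
for a constant $c_2>0$. Define
\[
R_1(x)=e^{c_2s}\operatorname{avg}_G\prod_{h\in G}a(h(x)),\qquad
R_0(x)=1+\operatorname{avg}_G\prod_{h\in G}b(h(x))^2.
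\]
In the satisfiable case, $R_1(x^\circ)/R_0(x^\circ)=e^{c_2s}/2$. In the unsatisfiable case, write $a=(a/b)\,b$ and apply the Cauchy--Schwarz inequality. For every $x$, this gives
\[
R_1(x)\le e^{-c_2s}\sqrt{R_0(x)-1}\le e^{-c_2s}R_0(x)/2.
\]

\emph{The samples.} Expanding the products writes $R_0$ and $R_1$ as sums of $2^{O(s)}$ terms $\omega e^{\ip yx}$ with $e^{-O(s)}\le\omega\le e^{O(s)}$. Each $y$ has at most $3s$ nonzero entries, all of size $O(B)$. Hence $|y|^2\le C_1s$ for a constant $C_1\ge1$. Multiply all weights by a common factor $2^{O(s)}$ that makes them at least one, and round them up to integers. This changes $R_1/R_0$ by at most a factor of two.

Put $D=2\sqrt M$ and $\sigma^2=D/\sqrt{C_1s}$. For each term of $R_j$, create as many samples with label $j$ as its integer weight, all located at
\[
\sigma^2\big(y,\sqrt{C_1s-|y|^2}\big)\in\R^{p'+1}.
\]
There are $n=2^{O(s)}$ samples, each of norm $D$. Let $x_0=0$, and make the last coordinate immutable. At $(x,0)$, the kernel of such a sample equals $e^{-(|x|^2+D^2)/2\sigma^2}e^{\ip yx}$. So the ratio of the two sides of~\eqref{eq:kde} is the rounded ratio $R_1/R_0$. In the unsatisfiable case, no point of $\X$ is accepted.

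In the satisfiable case, $(x^\circ,0)\in\X$ has ratio at least $e^{c_2s}/4$. Let $\eps=c_3\sqrt s$ with $c_3=c_2/(10\sqrt{C_1})$, so that $\eps\le D$. Moving a sample by at most $\eps$ changes the logarithm of its kernel at this point by at most
\[
\frac{4D\eps+\eps^2}{2\sigma^2}\le\frac52\,\eps\sqrt{C_1s}=\frac{c_2s}4.
\]
The ratio stays at least $e^{c_2s/2}/4>1$, so the point is $\eps$-robust.

Finally, $D^2/\eps^2\le4k/c_3^2$. Given $K$, take $k=c_3^2K/4$. An algorithm as in the theorem would then decide the formula in time $2^{O(M/K)+O(c'M)}$, including the reduction. For small $c'$ and large $K$, this contradicts Gap-ETH.
\end{proof}

\section{Auxiliary Results}

Part (b) below is the dual Sudakov inequality of \citet{pajor}. We recall Talagrand's proof \citep[Section~3.3]{lt} to fix the constants.

\begin{lemma}[Dual Sudakov inequality]\label{lem:sudakov}
Let $\|\cdot\|$ be a seminorm on $\R^p$, and let $w=\EE\|Z\|$ for $Z\sim\mc N(0,I_p)$.
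\begin{enumerate}
\item[(a)] Every $v$ satisfies $\|v\|\le\sqrt{\pi/2}\,w\,|v|$.
\item[(b)] A subset of a Euclidean ball of radius $\rho$ whose points are more than $t>0$ apart in $\|\cdot\|$ has at most $2\exp(8w^2\rho^2/t^2)$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $v$, conditioning on $\ip Zv$ and applying Jensen's inequality gives $w\ge\EE|\ip Zv|\,\|v\|=\sqrt{2/\pi}\,\|v\|$. This proves (a).

For (b), we may assume that $w>0$ and that the ball is centered at $0$. Let $\mu=\mc N(0,\tau^2I_p)$ with $\tau=t/(4w)$, and let $\mc K=\{v:\|v\|\le t/2\}$. Markov's inequality gives $\mu(\mc K)\ge1/2$. Since $\mc K$ is symmetric, every $z$ with $|z|\le\rho$ satisfies
\[
\mu(z+\mc K)=e^{-|z|^2/2\tau^2}\int_{\mc K}\cosh\big(\ip zv/\tau^2\big)\,\mu(\mathrm dv)\ge\tfrac12e^{-8w^2\rho^2/t^2}.
\]
The translates of $\mc K$ by the points of the subset are disjoint, and their total measure is at most one.
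\end{proof}

\end{document}
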